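\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\ET}{\mathbb E^{\mathbb P^T}}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\fR}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Turnpikes in Stationary and Multifactor Markets}
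\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Portfolio turnpikes compare, at long horizons, the optimal portfolio of a utility with $U'(x)\sim x^{p-1}$ to its isoelastic counterpart. We consider well-posed problems in markets where the payoff that can be guaranteed grows to infinity. We prove an \emph{abstract} turnpike with an explicit rate, uniform over semimartingale markets, and transfer this rate to the physical probability without ergodicity. For $p<0$ and interest rates bounded below, the resulting \emph{classic} turnpike holds in every stationary semimartingale market with finite expected logarithmic growth. It also holds in every nonexplosive, locally elliptic and locally regular diffusion model, with any number of state variables. For $0<p<1$ both results hold under a bound on the one-period growth of the value function, which cannot be dropped. Given an integrable ergodic solution of the HJB equation, the \emph{explicit} turnpike extends to the same diffusions.
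\end{abstract}

\keywords{Portfolio Choice, Turnpikes, Incomplete Markets, Stationarity, Harnack Inequality}
\maketitle

\section{Introduction}

An investor whose marginal utility resembles $x^{p-1}$ at high wealth should, when the horizon is remote, trade like an isoelastic investor. In incomplete markets with dependent returns, this principle is established by Guasoni, Kardaras, Robertson and Xing \cite{GKRX}. Their abstract turnpike holds for general semimartingales, but under myopic probabilities $\PP^T$ that move with the horizon $T$. Their classic turnpike holds under the physical probability $\PP$, but requires a single diffusive state variable, constant total correlation, and an ergodic solution of the long-run Hamilton--Jacobi--Bellman (HJB) equation. They leave open the cases of several state variables and of jumps.

This paper treats both cases, and shows that the classic turnpike needs no ergodic theory. Ergodicity serves in \cite{GKRX} to make the probabilities $\PP^T$ converge. It is enough, however, that they do not degenerate on finite time windows, and this weaker property can be derived from time homogeneity. Under standing assumptions on preferences, growth and well-posedness that are implied by those of \cite{GKRX}, there are three contributions.

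First, the abstract turnpike becomes an inequality valid at each horizon (Theorem \ref{t:abs}). The error is of an explicit order $\eps_T$, which depends on the market only through the payoff that can be guaranteed at time $T$.

Second, and mainly, the classic turnpike holds at the same rate in two large classes of markets with interest rates bounded below. One class consists of stationary semimartingale markets with finite expected logarithmic growth (Theorem \ref{t:stat}). Here prices may jump, no Markov or mixing property is assumed, and convergence extends to windows that grow with the horizon. The other class consists of nonexplosive, locally elliptic and locally regular diffusion models in any dimension, recurrent or not, started at any state (Theorem \ref{t:diff}). If risk aversion exceeds one ($p<0$), nothing else is required. If $0<p<1$, one more period must not multiply the isoelastic value by too large a factor. Without this condition the classic turnpike can fail, even in a complete market with one ergodic state variable (Example \ref{e:pos}). Outside the two classes it can also fail for $p<0$ (Example \ref{e:neg}).

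Third, the explicit turnpike holds for the same diffusions, provided that the ergodic HJB equation has a solution with the recurrence and integrability properties postulated in \cite{GKRX} (Theorem \ref{t:expl}). The restrictions to one state variable, constant correlation and a potential bounded above are all removed.

The subject goes back to Mossin \cite{Mossin} and Leland \cite{Leland}. Huberman and Ross \cite{HR} relate turnpikes to regular variation when returns are independent, and Cox and Huang \cite{CH} and Huang and Zariphopoulou \cite{HZ} move to continuous time. Dybvig, Rogers and Back \cite{DRB} allow dependent returns in complete markets. After \cite{GKRX}, the closest work is that of Robertson and Xing \cite{RX15,RX17}. Building on Ichihara and Sheu \cite{IS}, they use Lyapunov functions to construct the ergodic solution in several dimensions, and deduce explicit turnpikes, in particular for matrix-valued factors. Our classic turnpike needs neither Lyapunov functions nor that solution, while our explicit turnpike takes the solution as given.

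Rates are obtained by Bian and Zheng \cite{BZ} in the Black--Scholes model, and by Yamamichi \cite{Yam} in complete factor models with $p\le0$. The latter paper covers hedging demands in quadratic term structure models, and leaves open both their nonlinear extension and incomplete markets. Our rate applies in these settings, to the time-integrated distance between portfolios. Remark \ref{r:rate} compares the exponents.

Section \ref{s:main} states the results and gives the examples. Section \ref{s:abs} proves the abstract turnpike. Section \ref{s:stat} treats stationary markets through an entropy bound, and Section \ref{s:diff} treats diffusions through a Harnack inequality for the value function.

\section{Main Results}\label{s:main}

\subsection{The Abstract Turnpike with a Rate}

Let $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfy the usual conditions, and write $\EE_t$ for expectation given $\F_t$. The initial information $\F_0$ need not be trivial. The safe asset $S^0$ is a strictly positive adapted c\`adl\`ag process with $S^0_0=1$, and excess returns form an $\R^d$-valued semimartingale $R$ with $R_0=0$. With $\cE$ the stochastic exponential and primes for transposition, wealth processes are the elements of
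\[
\X:=\Big\{S^0\,\cE\Big(\int\pi'dR\Big):\ \pi\text{ predictable and $R$-integrable},\ \pi'\Delta R>-1\Big\}.
\]
This set is convex. It is also closed under \emph{switching}: at a stopping time, and on an event known at that time, all wealth can be moved from one strategy to another.

Fix $p<1$ and put $q:=p/(p-1)$, so that $1-q=1/(1-p)$. Investor $0$ has marginal utility $U_0'(x)=x^{p-1}$, and investor $1$ has utility $U_1=U$.

\begin{ass}\label{a:base}\leavevmode
\begin{enumerate}
\item[i)] (Preferences) $U:(0,\infty)\to\R$ is continuously differentiable, strictly increasing and strictly concave, and $\fR(x):=U'(x)/x^{p-1}\to1$ as $x\to\infty$.
\item[ii)] (Growth) There are positive constants $G_T\to\infty$ such that, for each $T$, some $X\in\X$ satisfies $X_T\ge G_T$.
\item[iii)] (Well-posedness) For $i=0,1$ and $T>0$ there is $X^{i,T}\in\X$ such that
\begin{equation}\label{foc}
\EE_0\big[U_i'(X^{i,T}_T)X_T\big]\le\EE_0\big[U_i'(X^{i,T}_T)X^{i,T}_T\big]<\infty\qquad\text{for all }X\in\X.
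\end{equation}
\end{enumerate}
\end{ass}

Condition \eqref{foc} is the first-order condition for optimality. By \cite{KZ}, in the form recalled in \cite[Theorem 3.1]{GKRX}, it holds if $U$ also satisfies the Inada conditions, $S^0$ lies between positive deterministic functions, an equivalent sigma-martingale measure exists on each $\F_T$, and the maximal expected utilities are finite. Thus Assumptions 2.1--2.4 of \cite{GKRX} imply Assumption \ref{a:base}, with $G_T$ the lower bound on $S^0_T$. If zero-coupon bonds can be replicated, $1/G_T$ can be any deterministic upper bound on their price.

The \emph{opportunity process} (cf.\ \cite{Nutz}), the \emph{myopic probability} of \cite{GKRX}, and the ratio of optimal wealths are
\[
L^T_t:=\EE_t\Big[\big(X^{0,T}_T/X^{0,T}_t\big)^p\Big],\qquad
\frac{d\PP^T}{d\PP}:=\frac{(X^{0,T}_T)^p}{L^T_0},\qquad
r^T:=\frac{X^{1,T}}{X^{0,T}}.
\]
For a semimartingale $\rho$ with $\rho_0=1$ and $\rho,\rho_->0$, let $\Pi:=\int d\rho/\rho_-$ and
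\[
\Delta_t(\rho):=\sup_{u\le t}|\rho_u-1|+[\Pi,\Pi]_t^{1/2}.
\]
Then $\Delta_t(r^T)$ combines the two errors studied in \cite{GKRX}. If returns are continuous with covariance rate $\Sigma$, the bracket is the squared distance $\int_0^t(\pi^{1,T}-\pi^{0,T})'\Sigma(\pi^{1,T}-\pi^{0,T})\,du$ between the optimal portfolios. The rate is
\begin{equation}\label{eps}
\eps_T:=\sup_{x>0}\ \big(|\fR(x)-1|\wedge1\big)\sqrt{(x/G_T)\wedge1}.
\end{equation}
Splitting the supremum at $x=\sqrt{G_T}$ shows that $\eps_T\to0$. If $\fR(x)-1=O(x^{-\gamma})$ as $x\to\infty$ for some $\gamma>0$, then $\eps_T=O\big(G_T^{-\min(\gamma,1/2)}\big)$.

\begin{thm}[Abstract Turnpike]\label{t:abs}
Let Assumption \ref{a:base} hold. There is a constant $C_p$, depending on $p$ only, such that for all $T>0$ and $\eta\in(0,1]$:
\begin{enumerate}
\item[a)] $\ET\big[\big(\sqrt{r^T_T}-1\big)^2\big]\le C_p\,\eps_T^2$,
\item[b)] $\PP^T\big(\Delta_T(r^T)>\eta\big)\le C_p\,\eps_T/\eta$.
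\end{enumerate}
\end{thm}

For $p=0$ we have $\PP^T=\PP$, so this is already a classic turnpike. For $p\neq0$, the next result gives a criterion for changing the probability. Write $\xi_T=O_\PP(a_T)$ if
\[
\lim_{K\to\infty}\limsup_{T\to\infty}\PP(|\xi_T|>Ka_T)=0.
\]

\begin{prop}\label{p:transfer}
Let Assumption \ref{a:base} hold, $p\ne0$ and $t>0$. If $L^T_0/L^T_t=O_\PP(1)$, then $\Delta_t(r^T)=O_\PP(\eps_T)$.
\end{prop}

\begin{rem}\label{r:rate}
For $\gamma\le1/2$ the exponent $\gamma$ cannot be increased. Take a Black--Scholes market with safe rate $r_f>0$ and Sharpe ratio $(1-p)s\ne0$, and let $(U')^{-1}(z)=z^{q-1}+z^{(q-1)(1-\gamma)}$. Then $\fR(x)-1\sim(1-p)x^{-\gamma}$, and $X^{1,T}_T=(1-w_T)X^{0,T}_T+((1-w_T)X^{0,T}_T)^{1-\gamma}$. The budget constraint gives
\[
w_T\sim\ET\big[(X^{0,T}_T)^{-\gamma}\big]=e^{-(\gamma r_f+\gamma(1-\gamma)s^2/2)T}.
\]
The difference $r^T_t-1$ is $w_T$ times a nondegenerate random variable that does not depend on $T$, and $s$ can be arbitrarily small. In his complete models, Yamamichi \cite{Yam} obtains the exponent $\gamma$ for all $\gamma\le1$, which is faster than ours when $\gamma>1/2$. We do not claim optimality in that range.
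\end{rem}

\subsection{A Turnpike for Stationary Markets}

In a stationary market, $\F_0$ contains the past, and shifting time by one period preserves the joint law of information and returns. Since only unit shifts are used, discrete-time and seasonal models are included.

\begin{ass}\label{a:stat}\leavevmode
\begin{enumerate}
\item[i)] There is a bimeasurable bijection $\theta$ of $\Omega$ that preserves $\PP$ and satisfies, for all $t\ge0$,
\[
\theta^{-1}\F_t=\F_{t+1},\qquad R_t\circ\theta=R_{t+1}-R_1,\qquad S^0_t\circ\theta=S^0_{t+1}/S^0_1.
\]
\item[ii)] There is a constant $s>0$ such that $S^0_{t+1}\ge sS^0_t$ for all $t\ge0$.
\item[iii)] $\sup_{X\in\X}\EE[\log^+X_1]<\infty$.
\end{enumerate}
\end{ass}

For It\^o prices with a bounded safe rate and price of risk $\nu$, iii) holds if $\EE\int_0^1|\nu_u|^2du<\infty$. Indeed, if $Z$ is the corresponding deflator, then $\log^+X_1\le X_1Z_1+|\log Z_1|$.

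\begin{thm}[Classic Turnpike for Stationary Markets]\label{t:stat}
Let Assumptions \ref{a:base} and \ref{a:stat} hold. Suppose that $p<0$, or that $0<p<1$ and
\begin{equation}\label{step1}
\limsup_{T\to\infty}\EE\big[\log^+(L^{T+1}_0/L^T_0)\big]<\infty.
\end{equation}
Then:
\begin{enumerate}
\item[a)] $\Delta_t(r^T)=O_\PP(\eps_T)$ for every $t>0$.
\item[b)] $\Delta_{t_T}(r^T)\to0$ in $\PP$-probability whenever $t_T\le T/2$ and $t_T=o(\log(1/\eps_T))$.
\end{enumerate}
Condition \eqref{step1} holds if the one-period values $L^{T+1}_T$ are bounded by a constant.
\end{thm}

\subsection{A Turnpike for Multifactor Diffusions}

Let $(\F_t)$ be the augmented filtration of a finite-dimensional Brownian motion $W$. The state $Y$ takes values in an open connected set $E\subseteq\R^k$, starts from a point $y\in E$, and drives the market through
\[
dY_t=b(Y_t)dt+a(Y_t)dW_t,\qquad dR_t=\sigma(Y_t)\big(\nu(Y_t)dt+dW_t\big),\qquad dS^0_t=r_f(Y_t)S^0_tdt.
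\]
Let $\Gamma$ be the orthogonal projection onto the range of $\sigma'$. Replacing $\nu$ by $\Gamma\nu$ leaves the market unchanged, so we take $\nu=\Gamma\nu$.

\begin{ass}\label{a:diff}
The functions $a,b$ are locally Lipschitz, $A:=aa'$ is positive definite at each point, and $Y$ never leaves $E$, whatever its starting point. The functions $\sigma,\nu,r_f$ are Borel and locally bounded, and $r_f$ is bounded below.
\end{ass}

\begin{thm}[Classic Turnpike for Diffusions]\label{t:diff}
Let Assumptions \ref{a:base} and \ref{a:diff} hold. Suppose that $p<0$, or that $0<p<1$ and
\begin{equation}\label{step2}
\limsup_{T\to\infty}L^{T+1}_0/L^T_0<\infty.
\end{equation}
Then $\Delta_t(r^T)=O_\PP(\eps_T)$ for every $t>0$. Condition \eqref{step2} holds if the potential $c:=pr_f-\frac q2|\nu|^2$ is bounded above.
\end{thm}

\begin{rem}
This theorem contains the classic turnpike \cite[Theorem 2.19]{GKRX}. There, $k=1$ and $c$ is bounded above by hypothesis. The deterministic lower bound on $S^0$ also forces the continuous function $r_f$ to be bounded below, because $Y$ can reach any neighborhood quickly and stay there. Constant correlation and the whole ergodic hypothesis \cite[Assumption 2.14]{GKRX} are therefore superfluous.
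\end{rem}

Ergodicity does play a role in identifying a limit portfolio. For $v\in C^2(E)$ put $\psi:=a'\nabla v$ and $\phi:=(\nu+\Gamma\psi)/(1-p)$. The ergodic HJB equation (cf.\ \cite{GR}) reads
\begin{equation}\label{hjb}
\tfrac12\operatorname{tr}(AD^2v)+b'\nabla v+\tfrac12|\psi|^2+pr_f-\tfrac q2|\nu+\Gamma\psi|^2=\lambda.
\end{equation}
The \emph{long-run portfolio} $\hat\pi$ solves $\sigma'\hat\pi=\phi$, and $\hat X$ denotes its wealth. The \emph{long-run diffusion} has covariance $A$ and drift $b+a(p\phi+\psi)$.

\begin{ass}\label{a:erg}
Equation \eqref{hjb} has a solution $(\lambda,v)\in\R\times C^2(E)$ whose long-run diffusion never leaves $E$ and has an invariant probability $\mu$. In addition, at least one of the following holds:
\begin{enumerate}
\item[i)] $\int e^{-\kappa v}d\mu<\infty$ for some constant $\kappa$ with $a(I-q\Gamma)a'\le\kappa A$ on $E$;
\item[ii)] $\liminf_{T\to\infty}e^{-\lambda T}L^T_0<\infty$.
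\end{enumerate}
\end{ass}

The matrix inequality always holds with $\kappa=\max(1,1-q)$. In the setting and notation of \cite{GKRX} it holds with $\kappa=1/\delta$, while $e^v=\hat v^\delta$ and $d\mu=\hat v^2\hat m\,dy$. Hence i) reduces to their condition $\int\hat v\hat m\,dy<\infty$.

\begin{thm}[Explicit Turnpike]\label{t:expl}
Let Assumptions \ref{a:base}, \ref{a:diff} and \ref{a:erg} hold, and let $0\ne p<1$. Then $e^{-\lambda T}L^T_0$ has a finite positive limit, and $\Delta_t(X^{1,T}/\hat X)\to0$ in $\PP$-probability for every $t>0$.
\end{thm}

\subsection{Applications and Counterexamples}

\begin{exa}
The manager of the pooled fund in \cite[Example 2.21]{GKRX} has, after scaling, $U'(x)=x^{-\gamma_1}+\sum_{i=2}^nw_ix^{-\gamma_i}$, with $w_i>0$ and $\gamma_1<\dots<\gamma_n$. Let $\gamma_1>1$, let the safe rate be at least $\underline r>0$, and let \eqref{foc} hold. Under Assumption \ref{a:stat} or \ref{a:diff}, the fund and its least risk averse participant then differ on each fixed window by $O_\PP(e^{-\min(\gamma_2-\gamma_1,1/2)\underline rT})$. In the stationary case, the difference vanishes on every window $[0,t_T]$ with $t_T=o(T)$.
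\end{exa}

The next example shows that \eqref{step1} and \eqref{step2} cannot be omitted.

\begin{exa}\label{e:pos}
Let $0<p<1$, so that $q<0$. Take a constant rate $r_f>0$, a scalar $W$, and
\[
dY_t=q\nu(Y_t)dt+dW_t,\qquad dR_t=\nu(Y_t)dt+dW_t,\qquad\nu(x):=x/\sqrt{\log(e+x^2)}.
\]
The market is complete, and $Y$ is ergodic with an invariant law that has all moments. Define $U$ by $(U')^{-1}(z)=z^{q-1}+z^{-1}$, so that $\fR\to1$. \emph{For every $t>0$ there are horizons $T_j\to\infty$ along which $r^{T_j}_t\to\infty$ almost surely.}

Let $Z_t:=e^{-r_ft}\cE(-\int\nu(Y)dW)_t$ and $\beta:=q(q-1)/2>0$. Since $\nu$ has linear growth, Girsanov's theorem gives
\[
\Lambda(T,y):=\log\EE[Z_T^q]=-qr_fT+\log\EE\Big[\exp\Big(\beta\int_0^T\nu(y+W_u)^2du\Big)\Big].
\]
This quantity is positive, tends to infinity, and is finite because $\nu(x)^2=o(x^2)$. The payoff $Z_T^{q-1}e^{-\Lambda(T,y)}$ costs one and satisfies \eqref{foc} for $i=0$, whence $L^T_0=e^{(1-p)\Lambda(T,y)}$. For $i=1$, \eqref{foc} is satisfied by $X^{1,T}=(1-w)X^{0,T}+w/Z$, where $w\in(0,1)$ solves $w^{1-q}e^{\Lambda(T,y)}=1-w$. Therefore $w\to0$ and
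\begin{equation}\label{rex}
r^T_t=1-w+(1-w)^{1-p}Z_t^{-q}\exp\big(p\Lambda(T,y)-\Lambda(T-t,Y_t)\big).
\end{equation}

Next, $\Lambda(T,0)$ grows faster than any exponential. For $x\ge4$ and $T\ge1$, the Cameron--Martin formula and symmetry show that the event $\{\sup_{u\le T}|W_u-xu/T|\le1\}$ has probability at least $e^{-x^2/(2T)-CT}$. On this event $x/4\le W\le2x$ throughout $[T/2,T]$, so
\[
\int_0^T\nu(W_u)^2du\ge\frac{Tx^2}{32\log(e+4x^2)}.
\]
Choose $x$ with $\log(e+4x^2)=\beta T^2/32$. Then $\Lambda(T,0)\ge x^2/(2T)-CT\ge e^{\beta T^2/64}$ for large $T$.

It follows that $\Lambda(T_j-2t/3,0)/\Lambda(T_j-t/3,0)\to0$ for some $T_j\to\infty$, since otherwise the growth would be at most exponential along an arithmetic progression. By Proposition \ref{p:harnack} below, for all $y,z\in\R$,
\[
p\Lambda(T_j,y)-\Lambda(T_j-t,z)\ge p\Lambda(T_j-t/3,0)-\Lambda(T_j-2t/3,0)-C(t,y,z)\to\infty.
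\]
The claim now follows from \eqref{rex}. As $(T_j)$ does not depend on $y$, the same computation applies, conditionally on $\F_0$, to the two-sided stationary version of $Y$ in its own filtration. That market satisfies Assumption \ref{a:stat}.

Note that $\EE[Z_t|X^{1,T}_t-X^{0,T}_t|]\le2w\to0$, in agreement with \cite{DRB}. Here the difference of the two wealths vanishes, although their ratio does not converge.
\end{exa}

The last example shows that, even for $p<0$, the hypotheses of the abstract turnpike do not imply the classic one.

\begin{exa}\label{e:neg}
Let $p<0$ and $U(x)=x^p/p+x^{2p}/(2p)$. Put $s_+=2$ and $s_-=1$. The states $(n,\pm)$, $n\ge1$, have probabilities $s_\pm2^{-n}/3$ and are revealed at time $1$. The only risky return occurs at that time and equals $\pm2^{-n}$. Let $S^0_t=1$ for $t<1$, and for $t\ge1$ let
\[
S^0_t=(s_\pm g_n(t))^{-1/p},\qquad g_n(t):=t\,\one_{\{t<n\}}+8^t\,\one_{\{t\ge n\}}.
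\]
Thus $S^0$ is nondecreasing and lies between deterministic functions that tend to infinity. Terminal wealths are $S^0_T(1\pm\pi2^{-n})$ with $|\pi|<2$. Both expected utilities are smooth and concave in $\pi$ and tend to $-\infty$ as $|\pi|\to2$, so Assumption \ref{a:base} holds.

The isoelastic expected utility is even in $\pi$, whence $\pi^{0,T}=0$. With $x_n:=\pi2^{-n}$, the derivative of the other expected utility is
\[
\frac13\sum_n4^{-n}\left[\frac{(1+x_n)^{p-1}-(1-x_n)^{p-1}}{g_n(T)}+\frac{\frac12(1+x_n)^{2p-1}-(1-x_n)^{2p-1}}{g_n(T)^2}\right].
\]
At $\pi=-\pi_0$, with $\pi_0>0$ small and fixed, the first numerator is at most $C2^{-n}$ and the second is at most $-1/4$. The first fractions thus contribute $O(8^{-T})$. The second ones are negative, and the one with $n=\lfloor T\rfloor+1$ contributes at most $-4^{-T-2}/(3T^2)$. Hence $\pi^{1,T}<-\pi_0$ for all large $T$, and $X^{1,T}_1-X^{0,T}_1$ stays away from zero in every state.
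\end{exa}

\section{Proof of the Abstract Turnpike}\label{s:abs}

Assumption \ref{a:base} holds in this section and the next. We begin with standard consequences of switching; part i) is from \cite{GKRX}.

\begin{lem}\label{l:basic}\leavevmode
\begin{enumerate}
\item[i)] For $X\in\X$, the ratio $X/X^{0,T}$ is a $\PP^T$-supermartingale on $[0,T]$.
\item[ii)] If $p\ne0$ and $t\le T$, then $\frac1pL^T_t=\esssup_{X\in\X}\frac1p\EE_t[(X_T/X_t)^p]$.
\item[iii)] If $p\ne0$ and $L^{T+1}_T\le K$ for a constant $K$, then $L^{T+1}_0\le KL^T_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\rho:=X/X^{0,T}$, $u<t\le T$ and $B\in\F_u$. Apply \eqref{foc} to the strategy that follows $X$ on $B\times(u,t]$ and $X^{0,T}$ elsewhere. This gives $\ET[\one_B(\rho_t/\rho_u-1)]\le0$, which is i). Bayes' rule yields $\EE_t[(X_T/X_t)^p]=L^T_t\,\ET_t[(\rho_T/\rho_t)^p]$, so ii) follows from i) and Jensen's inequality.

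For iii), if $p>0$ then $L^{T+1}_0=\EE_0[(X^{0,T+1}_T)^pL^{T+1}_T]\le KL^T_0$ by ii). If $p<0$, switch from $X^{0,T}$ to $X^{0,T+1}$ at time $T$. Then ii) gives $L^{T+1}_0\le\EE_0[(X^{0,T}_T)^pL^{T+1}_T]\le KL^T_0$.
\end{proof}

\subsection{Optimal payoffs}

As in \cite{GKRX}, we add the first-order conditions of the two investors. The following inequality turns their sum into an estimate.

\begin{lem}\label{l:point}
There are $\omega\in(0,\frac12]$, $c_0\in(0,1]$ and $C_0$, depending only on $p$, such that for $r>0$ and $|z-1|\le\omega$,
\[
c_0(\sqrt r-1)^2\le(1-zr^{p-1})(r-1)+C_0(z-1)^2\one_{\{r\ge1/2\}}.
\]
\end{lem}

\begin{proof}
Choose $\omega\le\frac12$ with $2^{(p-1)/2}\le1-\omega$ and $1+\omega\le2^{(1-p)/2}$. If $r>2$ then $zr^{p-1}\le2^{(p-1)/2}<1$, and if $r<\frac12$ then $zr^{p-1}\ge2^{(1-p)/2}>1$. In both cases $(1-zr^{p-1})(r-1)$ exceeds a fixed multiple of $|r-1|\ge(\sqrt r-1)^2$. For $r\in[\frac12,2]$ there is $c_1>0$ with
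\[
(1-zr^{p-1})(r-1)\ge c_1(r-1)^2-2^{1-p}|z-1||r-1|.
\]
Conclude by Young's inequality and $|r-1|\ge|\sqrt r-1|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:abs} a)]
Write $X:=X^{0,T}_T$, $\tilde X:=X^{1,T}_T$, $r:=\tilde X/X$, $G:=G_T$, and
\[
g:=U'(\tilde X)/X^{p-1}=\fR(\tilde X)r^{p-1},\qquad m:=\ET_0[gr]<\infty.
\]
Test each investor's condition \eqref{foc} with the other's payoff and with the payoff in Assumption \ref{a:base} ii):
\begin{equation}\label{four}
\ET_0[r]\le1,\qquad\ET_0[g]\le m,\qquad\ET_0[1/X]\le1/G,\qquad\ET_0[g/X]\le m/G.
\end{equation}
The first two inequalities add up to
\begin{equation}\label{mono}
\ET_0[(1-g)(r-1)]\le0.
\end{equation}
It suffices to prove the bound with any $\eps>\eps_T$ in place of $\eps_T$. Since $\ET[(\sqrt r-1)^2]\le2$, we may assume $\eps\le\omega/2$. Put $M:=\eps^2G/\omega^2\le G/4$. By \eqref{eps},
\begin{equation}\label{Rb}
(\fR(x)-1)^2\le\eps^2\max(1,G/x)\le\omega^2\qquad\text{for }x\ge M.
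\end{equation}

We first bound $m$. Considering in turn the events $\{\tilde X<M\}$, $\{r\le\frac12\}$ and the complement of their union, we find
\[
gr\le gM/X+g/2+3\cdot2^{-p}r.
\]
By \eqref{four}, $m\le m/4+m/2+3\cdot2^{-p}$. Hence $m\le12\cdot2^{-p}$.

With $K:=4^{1/(1-p)}$, we now claim that
\begin{equation}\label{key}
c_0(\sqrt r-1)^2\le(1-g)(r-1)+C_0\eps^2(1+2G/X)+(2K+g)M/X.
\end{equation}
If $\tilde X\ge M$, use Lemma \ref{l:point} and \eqref{Rb}, noting that $1/\tilde X\le2/X$ when $r\ge\frac12$. If $\tilde X<M$ and $X\ge KM$, then $r<1$ and $g\ge U'(M)(KM)^{1-p}\ge2$, so $(1-g)(r-1)\ge1-r\ge(\sqrt r-1)^2$. If $\tilde X<M$ and $X<KM$, then
\[
(\sqrt r-1)^2\le r+1\le(1-g)(r-1)+2+gr\le(1-g)(r-1)+(2K+g)M/X.
\]
This proves \eqref{key}. By \eqref{four} and \eqref{mono}, the conditional expectation of its right side is at most $(3C_0+(2K+m)/\omega^2)\eps^2$.
\end{proof}

\subsection{Wealth processes}

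The next lemma is a quantitative form of the result of Kardaras \cite{Kar} used in \cite{GKRX}. It rests on a weak-type inequality of the kind due to Burkholder \cite{Burk}, whose proof we include.

\begin{lem}\label{l:weak}
Let $\rho$ be a $\QQ$-supermartingale on $[0,t]$ with $\rho_0=1$ and $\rho,\rho_->0$. For $\eta\in(0,1]$,
\[
\QQ(\Delta_t(\rho)>\eta)\le10(1+2e)\,\EE^\QQ[(1-\rho_t)^+]/\eta.
\]
\end{lem}

\begin{proof}
Brackets start at zero. Let $N\ge0$ be a supermartingale, $\delta>0$ and $f(x):=1-e^{-x/\delta}$. It\^o's formula gives $f(N)+K=f(N_0)+\int f'(N_-)dN$, where $K$ is nondecreasing and $K_t\ge[N,N]_t/(2e\delta^2)$ on $\{\sup N\le\delta\}$. The right side is a nonnegative local supermartingale, so $\EE^\QQ[K_t]\le\EE^\QQ[N_0]/\delta$. Together with the maximal inequality, this yields
\begin{equation}\label{burk}
\QQ\big(\sup_{u\le t}N_u>\delta\ \text{ or }\ [N,N]_t>\delta^2\big)\le(1+2e)\EE^\QQ[N_0]/\delta.
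\end{equation}
The processes $N^2_u:=\EE^\QQ_u[(1-\rho_t)^+]$ and $N^1:=\rho-1+N^2$ are supermartingales with nonnegative terminal values. Both have initial mean $\EE^\QQ[(1-\rho_t)^+]$. Apply \eqref{burk} to each, with $\delta=\eta/5$. Outside the two exceptional events, $\sup|\rho-1|\le\delta$ and $[\rho,\rho]_t^{1/2}\le2\delta$, whence $\Delta_t(\rho)\le\delta+2\delta/(1-\delta)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:abs} b)]
By Lemma \ref{l:basic} i), Lemma \ref{l:weak} applies to $r^T$ under $\PP^T$. Use part a) and $(1-r)^+\le2|1-\sqrt r|$.
\end{proof}

\subsection{Change of probability}

Define
\[
\ell^T_t:=\frac{L^T_t}{L^T_0},\qquad D^T_t:=\frac{d\PP^T}{d\PP}\Big|_{\F_t},\qquad Z^T_t:=\frac{D^T_t}{X^{0,T}_t}.
\]
The definitions and Lemma \ref{l:basic} i) give
\begin{equation}\label{dens}
D^T_t=(X^{0,T}_t)^p\,\ell^T_t=(Z^T_t)^q(\ell^T_t)^{1-q},\qquad\EE[Z^T_tS^0_t]\le1.
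\end{equation}
Moreover, for $B\in\F_t$ and $\delta>0$,
\begin{equation}\label{cont}
\PP(B)\le\PP(D^T_t\le\delta)+\PP^T(B)/\delta.
\end{equation}
This is the usual route to contiguity in the sense of Le Cam.

\begin{proof}[Proof of Proposition \ref{p:transfer}]
The family $(X^{0,T}_t)_T$ is bounded in probability, because $\EE^{\PP^t}[X^{0,T}_t/X^{0,t}_t]\le1$ and $\PP^t\sim\PP$. So is $(Z^T_t)_T$, by \eqref{dens}. Use the first expression for $D^T_t$ if $p<0$, and the second if $p>0$, in which case $q<0$. Either way $1/D^T_t=O_\PP(1)$. By \eqref{cont} and Theorem \ref{t:abs} b),
\[
\limsup_{T\to\infty}\PP\big(\Delta_t(r^T)>K\eps_T\big)\le\limsup_{T\to\infty}\PP(D^T_t\le\delta)+\frac{C_p}{K\delta}.
\]
(If $\eps_T=0$, then $r^T\equiv1$.) Let $K\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Proof of the Turnpike for Stationary Markets}\label{s:stat}

Optimality bounds $\ell^T_1$ from above, whereas a bound from below is needed. Stationarity converts one into the other, through a familiar property of coboundaries.

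\begin{lem}\label{l:cob}
If $\theta$ preserves $\PP$, $f$ is a finite random variable and $g=f\circ\theta-f$, then $\EE[g^-]\le\EE[g^+]$.
\end{lem}

\begin{proof}
Let $f_N:=(f\wedge N)\vee(-N)$ and $g_N:=f_N\circ\theta-f_N$. Then $\EE[g_N]=0$, $g_N^+\le g^+$ and $g_N\to g$. Apply Fatou's lemma to $g_N^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
The last assertion is Lemma \ref{l:basic} iii). If $p<0$, the safe investment gives $L^{T+1}_T\le s^p$, so \eqref{step1} holds in this case too. Below, $C$ denotes constants that do not depend on $T$ or $n$.

\smallskip\noindent\emph{Step 1: Shifts.}
For an integer $n$, the map $\theta^n$ identifies the filtered market after time $n$ with the original one. Thus $\{X_{n+\cdot}/X_n:X\in\X\}=\{X\circ\theta^n:X\in\X\}$. Assumption \ref{a:stat} iii) therefore gives
\begin{equation}\label{logn}
\sup_{X\in\X}\EE[\log^+X_n]\le Cn.
\end{equation}
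By Lemma \ref{l:basic} ii), $L^T_n=L^{T-n}_0\circ\theta^n$ for $n\le T$, and so
\begin{equation}\label{prod}
\ell^T_n=\prod_{j=0}^{n-1}\ell^{T-j}_1\circ\theta^j.
\end{equation}

\smallskip\noindent\emph{Step 2: $\EE[\log^+\ell^T_1]\le C$ for $T\ge1$.}
If $p<0$, then $\log^+\ell^T_1\le D^T_1+|p|\log^+X^{0,T}_1$ by \eqref{dens}, and \eqref{logn} applies. If $p>0$, switch from $S^0$ to $X^{0,T}$ at time $1$. Lemma \ref{l:basic} ii) gives $\EE_0[(S^0_1)^pL^T_1]\le L^T_0$, whence $\EE[\ell^T_1]\le s^{-p}$.

\smallskip\noindent\emph{Step 3: $\EE[\log^-\ell^T_1]\le C$ for large $T$.}
Put $f:=\log L^{T-1}_0$, $g:=f\circ\theta-f$ and $u:=\log(L^T_0/L^{T-1}_0)$. Then $\log\ell^T_1=g-u$, and Lemma \ref{l:cob} gives
\[
\EE[\log^-\ell^T_1]\le\EE[g^-]+\EE[u^+]\le\EE[g^+]+\EE[u^+]\le\EE[\log^+\ell^T_1]+2\EE[u^+].
\]
By Step 2 and \eqref{step1}, the right side is bounded for $T\ge T_0$, say.

\smallskip\noindent\emph{Step 4: Conclusion.}
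Let $1\le n\le T-T_0$. By \eqref{prod} and Step 3, $\EE[\log^-\ell^T_n]\le Cn$. By \eqref{dens} and $S^0_n\ge s^n$, also $\EE[\log^+Z^T_n]\le1+n\log^-s$. Insert these bounds and \eqref{logn} in the first expression for $D^T_n$ in \eqref{dens} if $p<0$, and in the second if $p>0$. The result is the entropy bound
\[
\EE[\log^-D^T_n]\le Cn.
\]
Now \eqref{cont}, with $\delta=e^{-H}$, and Theorem \ref{t:abs} b) yield
\[
\PP\big(\Delta_n(r^T)>\eta\big)\le\frac{Cn}H+e^H\,\frac{C_p\eps_T}\eta,\qquad H>0,\ \eta\in(0,1].
\]
We may assume $\eps_T>0$. For a), take $n=\lceil t\rceil$ and $\eta=K\eps_T$, and let $T$, $K$ and $H$ tend to infinity in this order. For b), take $n=\lfloor t_T\rfloor+1$ and $H=\frac12\log(1/\eps_T)$, with $\eta$ fixed.
\end{proof}

\section{Proof of the Turnpikes for Diffusions}\label{s:diff}

Throughout this section $p\ne0$. The first two subsections use only Assumption \ref{a:diff}. The superscript in $\PP^z$ and $\EE^z$ indicates the initial state. Set
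\[
\kappa_1:=\min(1,1-q),\qquad\kappa_2:=\max(1,1-q).
\]

\subsection{The value function}

Let $V(T,z)$ be the infimum of $\EE^z[X_T^p]$ over $X\in\X$ if $p<0$, and the supremum if $p>0$. In the latter case it may be infinite.

\begin{lem}\label{l:dpp}
The function $V$ is Borel and strictly positive. Let $\tau\le T$ be a stopping time and $\xi:=V(T-\tau,Y_\tau)$. Then, under $\PP^z$:
\begin{enumerate}
\item[i)] $\frac1p\xi=\esssup_{X\in\X}\frac1p\EE_\tau[(X_T/X_\tau)^p]$.
\item[ii)] If $X\in\X$, and $Z_\tau>0$ satisfies $\EE^z[Z_\tau\tilde X_\tau]\le1$ for all $\tilde X\in\X$, then
\[
\tfrac1p\EE^z[X_\tau^p\xi]\le\tfrac1pV(T,z)\le\tfrac1p\EE^z[Z_\tau^q\xi^{1-q}]^{1-p}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Call a portfolio \emph{elementary} if it takes finitely many rational values, changes at finitely many rational dates, and is determined at each of them by whether finitely many past values of $W$, at rational dates, lie in given rational boxes. A \emph{rule} keeps a rational fraction $\eta\in(0,1]$ of the initial capital in $S^0$, and runs an elementary portfolio with the rest. Enumerate the rules, and let $F_j(T,z)$ be the value of $\EE^z[X_T^p]$ under rule $j$. Each $F_j$ is Borel, because $Y$ depends measurably on its starting point. Put $\frac1pF:=\sup_j\frac1pF_j$.

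If rule $j$ is started at $\tau$, with $W_{\tau+\cdot}-W_\tau$ in place of $W$, the strong Markov property gives
\begin{equation}\label{rule}
\EE_\tau[(X_T/X_\tau)^p]=F_j(T-\tau,Y_\tau).
\end{equation}
Now let $X\in\X$ have an arbitrary portfolio $\pi$. Up to null sets, the filtration $(\F_{\tau+u})_u$ is generated by $\F_\tau$ and the shifted Brownian motion. Truncation and approximation by step processes therefore give portfolios $\pi^n$ such that $\int_\tau^T|\sigma'(\pi^n-\pi)|^2du\to0$ in probability, and such that $\pi^n$ is a shifted elementary portfolio on each cell of a finite $\F_\tau$-measurable partition. Along a subsequence, their gross returns $J_n$ over $[\tau,T]$ converge almost surely to $J:=X_T/X_\tau$. By \eqref{rule}, for rational $\eta\in(0,1)$,
\[
\tfrac1p\EE_\tau\big[(\eta S^0_T/S^0_\tau+(1-\eta)J_n)^p\big]\le\tfrac1pF(T-\tau,Y_\tau).
\]
Let $n\to\infty$, using Fatou's lemma if $p>0$, and bounded convergence if $p<0$ (recall that $r_f$ is bounded below). Since $x^p/p$ is increasing, we obtain $\frac1p(1-\eta)^p\EE_\tau[J^p]\le\frac1pF(T-\tau,Y_\tau)$. Let $\eta\to0$. Together with \eqref{rule}, this proves i) with $F$ in place of $V$. The case $\tau=0$ then shows that $F=V$.

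For the second inequality in ii), part i) gives $\frac1p\EE^z[\tilde X_T^p]\le\frac1p\EE^z[\tilde X_\tau^p\xi]$ for all $\tilde X\in\X$. Then apply H\"older's inequality to
\[
\tilde X_\tau^p\xi=(\tilde X_\tau Z_\tau)^p(Z_\tau^q\xi^{1-q})^{1-p}\quad\text{if }p>0,\qquad
Z_\tau^q\xi^{1-q}=(\tilde X_\tau Z_\tau)^q(\tilde X_\tau^p\xi)^{1-q}\quad\text{if }p<0.
\]
The deflator
\begin{equation}\label{defl}
Z:=\cE\Big(-\int\nu(Y)'dW\Big)\big/S^0
\end{equation}
is always an admissible choice. With $\tau=T$ it shows that $V>0$ for $p<0$, while positivity is obvious for $p>0$.

For the first inequality, follow $X$ until $\tau$ and then switch to a rule. If $p<0$, take the first $j$ with $F_j(T-\tau,Y_\tau)\le(1+\eta)\xi$, and let $\eta\to0$. If $p>0$, take the best of the first $n$ rules, and let $n\to\infty$ by monotone convergence.
\end{proof}

The deflator \eqref{defl} satisfies $Z_T^q=\cE(-q\int\nu'dW)_T\exp((1-q)\int_0^Tc(Y_u)du)$. Hence ii), with $\tau=T$ and $X=S^0$, gives
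\begin{equation}\label{Vb}
V(T,z)\le e^{pT\inf r_f}\quad\text{if }p<0,\qquad V(T,z)\le e^{T\sup c}\quad\text{if }p>0.
\end{equation}

\subsection{A Harnack inequality}

We use a classical fact on linear parabolic equations \cite[Chapter 1, and Chapter 3, Section 7]{Fr}. Let $\cO$ be a smooth bounded domain with $\overline\cO\subset E$. The diffusion $Y$, killed at its exit time $\tau_\cO$ from $\cO$, has a transition density $\mathfrak p(t,z,x)$. This density is continuous and strictly positive on $(0,\infty)\times\cO\times\cO$, and it is at most $Ct^{-k/2}$ for $t\le1$.

The next proof follows Moser's scheme \cite{Moser} of combining a lower and an upper mean value inequality. The exponents are matched by an absorption argument in the style of Li and Schoen \cite{LS}. No smoothness of $V$ is needed.

\begin{prop}\label{p:harnack}
For each compact $K\subset E$ and $s>0$, there is a constant $C$ such that
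\[
V(T,y)\le C\,V(T+s,z)\qquad\text{for all }T\ge1\text{ and }y,z\in K.
\]
\end{prop}

\begin{proof}
Choose $\cO\supset K$ as above, and $\varrho_0\in(0,1)$ such that the closed $\varrho_0$-neighborhood $K'$ of $K$ lies in $\cO$. Constants may depend on these objects, on $p,s,a,b$, and on bounds for $|r_f|$ and $|\nu|$ on $\cO$, but on nothing else. Until Step 4, assume that $V$ is bounded on $[0,S]\times E$ for each $S$. By \eqref{Vb}, this is automatic if $p<0$.

\smallskip\noindent\emph{Step 1: Two-sided bounds.}
Put $\alpha:=\kappa_1/2$ and $\beta:=2\kappa_2$. Let $x\in\cO$, $u\ge0$, and let $\tau\le\tau_\cO\wedge(s+1)\wedge u$ be a stopping time. Every power of $S^0_\tau$ and of the deflator $Z_\tau$ in \eqref{defl} has expectation bounded by a constant. For a random variable $w>0$ and a constant $\gamma>0$, the Cauchy--Schwarz inequality gives
\[
\EE[\xi^{\gamma/2}]^2/\EE[1/w]\le\EE[w\xi^\gamma]\le\EE[w^2]^{1/2}\EE[\xi^{2\gamma}]^{1/2}.
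\]
Use this in Lemma \ref{l:dpp} ii), with $(w,\gamma)=((S^0_\tau)^p,1)$ and with $(w,\gamma)=(Z^q_\tau,1-q)$. It follows that
\begin{equation}\label{two}
C^{-1}\EE^x[V(u-\tau,Y_\tau)^\alpha]^{1/\alpha}\le V(u,x)\le C\,\EE^x[V(u-\tau,Y_\tau)^\beta]^{1/\beta}.
\end{equation}

\smallskip\noindent\emph{Step 2: An integral bound.}
Let $\Theta:=V(T+s,z)$ and $u\in[T-\varrho_0,T]$. Apply the left inequality in \eqref{two} at the point $(T+s,z)$, with $\tau=(T+s-u)\wedge\tau_\cO$. Since $\mathfrak p$ is bounded away from zero on $[s,s+1]\times K\times K'$,
\begin{equation}\label{int}
\int_{K'}V(u,x)^\alpha dx\le C\Theta^\alpha.
\end{equation}

\smallskip\noindent\emph{Step 3: A pointwise bound.}
For $0\le\varrho<\varrho_0$, let $M(\varrho)$ be the supremum of $V$ on $Q_\varrho:=[T-\varrho,T]\times\{x:|x-y|\le\varrho\}$, and put
\[
N:=\sup_{0\le\varrho<\varrho_0}(\varrho_0-\varrho)^{k/\alpha}M(\varrho)\in(0,\infty).
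\]
Fix $\varrho$ and $(u,x)\in Q_\varrho$. Set $\delta:=(\varrho_0-\varrho)/2$ and $t_0:=\eta\delta^2$, with $\eta\in(0,1)$ to be chosen. Start $Y$ at $x$, let $\tau_\delta$ be the first time that $|Y-x|=\delta$, and put $\tau:=t_0\wedge\tau_\delta$. Then $(u-\tau,Y_\tau)\in Q_{\varrho+\delta}$, and
\[
\PP^x(\tau_\delta\le t_0)\le\delta^{-2}\EE^x[|Y_\tau-x|^2]\le C\eta.
\]
On $\{\tau_\delta>t_0\}$, the variable $Y_{t_0}$ lies in $K'$ and has density at most $Ct_0^{-k/2}$. The right inequality in \eqref{two}, together with \eqref{int}, therefore yields
\[
M(\varrho)^\beta\le C\eta\,M(\varrho+\delta)^\beta+C\eta^{-k/2}\delta^{-k}M(\varrho+\delta)^{\beta-\alpha}\Theta^\alpha.
\]
Insert $M(\varrho+\delta)\le N\delta^{-k/\alpha}$, multiply by $(2\delta)^{k\beta/\alpha}$, and take the supremum over $\varrho$. The powers of $\delta$ cancel, leaving
\[
N^\beta\le C'\eta N^\beta+C'\eta^{-k/2}N^{\beta-\alpha}\Theta^\alpha,
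\]
where $C'$ does not depend on $\eta$. Choosing $\eta$ with $C'\eta\le\frac12$ gives $N\le C\Theta$. The claim follows, because $\varrho_0^{k/\alpha}V(T,y)\le N$.

\smallskip\noindent\emph{Step 4: Removing boundedness for $p>0$.}
Let $\cO_n\uparrow E$ be relatively compact open sets. Let $V_n$ be the value function with $\sigma,\nu,r_f$ replaced by $\sigma\one_{\cO_n},\nu\one_{\cO_n},r_f\wedge n$. By \eqref{Vb}, Steps 1--3 apply to $V_n$, with a constant that does not depend on $n$. Each wealth process of the truncated market is dominated by one of the original market, so $V_n\le V$. For a fixed portfolio, the two terminal wealths almost surely agree for all large $n$, so $\liminf V_n\ge V$ by Fatou's lemma. Let $n\to\infty$.
\end{proof}

\subsection{The classic turnpike}

\begin{proof}[Proof of Theorem \ref{t:diff}]
Lemmas \ref{l:basic} ii) and \ref{l:dpp} i) give $L^T_t=V(T-t,Y_t)$. By \eqref{Vb} and Lemma \ref{l:basic} iii), condition \eqref{step2} holds if $p<0$ or if $\sup c<\infty$.

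Fix an integer $n>t$ and a compact set $K\ni y$. For $T\ge n+1$, Proposition \ref{p:harnack} with $s=n-t$ shows that, on $\{Y_t\in K\}$,
\[
\frac{L^T_0}{L^T_t}=\frac{V(T,y)}{V(T-t,Y_t)}\le C\,\frac{V(T,y)}{V(T-n,y)}.
\]
The right side is bounded for large $T$, by \eqref{step2}. Since $\PP(Y_t\in K)$ can be made arbitrarily close to one, $L^T_0/L^T_t=O_\PP(1)$. Proposition \ref{p:transfer} concludes the proof.
\end{proof}

\subsection{The explicit turnpike}

Let Assumption \ref{a:erg} hold. It\^o's formula and \eqref{hjb} give
\[
\hat D_t:=\hat X_t^p\,e^{v(Y_t)-v(Y_0)-\lambda t}=\cE\Big(\int(p\phi+\psi)(Y)'dW\Big)_t.
\]
Stopped on leaving a relatively compact set, this density turns $Y$ into the long-run diffusion, whose martingale problem is locally well posed \cite{SV}. Since that diffusion does not explode, $\hat D$ is a martingale. It defines probabilities $\hP^z\sim\PP^z$ on each $\F_t$, with Brownian motion $\hat W:=W-\int(p\phi+\psi)dt$. As $\Gamma(\nu+p\phi+\psi)=\phi$, the wealth $X$ of a portfolio $\pi$ satisfies
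\begin{equation}\label{num}
X/\hat X=\cE\Big(\int\varphi'd\hat W\Big),\qquad\varphi:=\sigma'\pi-\phi.
\end{equation}
Every predictable, pathwise square-integrable $\varphi$ in the range of $\Gamma(Y)$ arises in this way.

Define $h(T,z):=e^{-\lambda T-v(z)}V(T,z)$. Lemma \ref{l:dpp} ii), with $X=\hat X$ and $Z=\hat D/\hat X$, becomes
\begin{equation}\label{hh}
\hE^z[h(T-\tau,Y_\tau)^{\kappa_1}]^{1/\kappa_1}\le h(T,z)\le\hE^z[h(T-\tau,Y_\tau)^{\kappa_2}]^{1/\kappa_2}.
\end{equation}
For $\tau=T$ these are the finite-horizon bounds of \cite{GR}. Comparisons of this kind are combined with the ergodic theorem in \cite{IS,RX15}. Below, Proposition \ref{p:harnack} supplies the local bounds that those papers obtain from Lyapunov functions.

\begin{lem}\label{l:kappa}
If $a(I-q\Gamma)a'\le\kappa A$ on $E$, then $\kappa\ge\kappa_1$ and $h(T,z)^\kappa\le\hE^z[e^{-\kappa v(Y_T)}]$.
\end{lem}

\begin{proof}
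The first claim follows from $I-q\Gamma\ge\kappa_1I$. For the second, suppose that the right side is finite, and let $N_t:=\hE^z_t[e^{-\kappa v(Y_T)}]$. By the Markov property, $N$ is a positive martingale in the filtration of $Y$. Uniqueness for the martingale problem implies that it is a stochastic integral with respect to $\int a\,d\hat W$ \cite[Theorem III.4.29]{JS}. Thus $N=N_0\,\cE(\kappa\int\zeta'd\hat W)$ with $\zeta$ in the range of $a'$, so that $|\zeta|^2-q|\Gamma\zeta|^2\le\kappa|\zeta|^2$. For $X$ as in \eqref{num}, completing the square gives
\[
\Big(\frac{X_T}{\hat X_T}\Big)^pe^{-v(Y_T)}\le N_0^{1/\kappa}\,\cE\Big(\int(p\varphi+\zeta)'d\hat W\Big)_T\exp\Big(-\frac{p(1-p)}2\int_0^T\Big|\varphi-\frac{\Gamma\zeta}{1-p}\Big|^2dt\Big).
\]
The $\hP^z$-expectation of the left side is $e^{-\lambda T-v(z)}\EE^z[X_T^p]$. If $p>0$, it is at most $N_0^{1/\kappa}$ for every $\varphi$. If $p<0$, the same holds for $\varphi=\Gamma\zeta/(1-p)$. In both cases $h(T,z)\le N_0^{1/\kappa}$.
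\end{proof}

\begin{lem}\label{l:limit}
There is $h_\infty\in(0,\infty)$ such that $\lim_{T\to\infty}h(T,z)=h_\infty$ for every $z\in E$.
\end{lem}

\begin{proof}
Exhausting $E$ by smooth domains shows that, for $s>0$, the law of $Y_s$ under $\PP^z$ is equivalent to Lebesgue measure on $E$. The same is then true under $\hP^z$, and for $\mu$. Doob's theorem (see \cite{KS}) states that a stochastically continuous Markov semigroup on a Polish space, with an invariant probability and mutually equivalent transition laws, converges to that probability in total variation from every starting point.

Put $m:=\sup_{S\ge0}\int h(S,\cdot)^{\kappa_1}d\mu>0$. By \eqref{hh}, $h(T,z)^{\kappa_1}\ge\hE^z[h(S,Y_{T-S})^{\kappa_1}]$ for $S\le T$. Truncation and Doob's theorem give
\begin{equation}\label{liminf}
\liminf_{T\to\infty}h(T,z)^{\kappa_1}\ge m\qquad\text{for all }z\in E.
\end{equation}
The constant $m$ is finite. Under Assumption \ref{a:erg} ii) this follows from \eqref{liminf}. Under i) it follows from Lemma \ref{l:kappa}, the invariance of $\mu$ and Jensen's inequality.

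By \eqref{liminf} and bounded convergence, $\int(h(T,\cdot)^{\kappa_1}-m)^-d\mu\to0$. Since $\int(h(T,\cdot)^{\kappa_1}-m)d\mu\le0$, it follows that $h(T,\cdot)\to h_\infty:=m^{1/\kappa_1}$ in $\mu$-measure.

Let $K\subset E$ be a closed ball centered at $z$. By Proposition \ref{p:harnack}, $h(T,x)\le Ch(T+1,x')$ for $x,x'\in K$ and $T\ge1$. Raising to the power $\kappa_1$ and integrating over $x'\in K$ against $\mu$ shows that $h$ is bounded on $[1,\infty)\times K$. Let $\tau_K$ be the hitting time of $\partial K$, and use the right inequality in \eqref{hh} with $\tau=s\wedge\tau_K$. The law of $Y_s$ is absolutely continuous with respect to $\mu$, so bounded convergence gives
\[
\limsup_{T\to\infty}h(T,z)^{\kappa_2}\le h_\infty^{\kappa_2}+C\,\hP^z(\tau_K\le s),
\]
where $C$ does not depend on $s$. Let $s\to0$ and recall \eqref{liminf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:expl}]
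Lemma \ref{l:limit} proves the first claim, and hence \eqref{step2}. By Theorem \ref{t:diff}, $r^T_t\to1$ in probability. Put $\rho_T:=X^{0,T}_t/\hat X_t$ and $\chi_T:=h(T-t,Y_t)/h(T,y)$. Then $\chi_T\to1$ almost surely, and $D^T_t=\hat D_t\rho_T^p\chi_T$. Equation \eqref{num} and Lemma \ref{l:basic} i) give, respectively,
\[
\hE^y[\rho_T]\le1,\qquad\hE^y[\chi_T\rho_T^{p-1}]=\ET[1/\rho_T]\le1.
\]
The convex function $f(x):=(1-p)x+x^{p-1}-(2-p)$ is nonnegative and vanishes only at $x=1$. The two inequalities imply
\[
\hE^y[(\chi_T\wedge1)f(\rho_T)]\le(2-p)\big(1-\hE^y[\chi_T\wedge1]\big)\to0.
\]
Hence $\rho_T\to1$, and so $X^{1,T}_t/\hat X_t=r^T_t\rho_T\to1$, in probability. By bounded convergence, $\hE^y[(1-X^{1,T}_t/\hat X_t)^+]\to0$. Since $X^{1,T}/\hat X$ is a $\hP^y$-supermartingale by \eqref{num}, Lemma \ref{l:weak} shows that $\Delta_t(X^{1,T}/\hat X)\to0$ in $\hP^y$-probability. The same holds under $\PP$, which is equivalent to $\hP^y$ on $\F_t$.
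\end{proof}

\end{document}
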